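\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\fC}{\mathfrak C}
\newcommand{\fn}{\mathfrak n}
\newcommand{\NS}{\operatorname{NS}}
\setlist[enumerate]{label=(\roman*)}

\title{Beyond the square root: optimal terminal convergence rates\\ for the MUON, Adam, and RMSprop optimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near a minimizer whose Hessian has condition number $\chi$, Polyak's momentum optimizer needs on the order of $\sqrt\chi$ steps per digit of accuracy, and no predetermined learning rate schedule improves this, even in a fixed dimension. Adam and MUON were recently shown to have exactly the same rate when their learning rates are nearly constant. We determine the rates of these optimizers under the best predetermined schedule, with the error measured at the end of the schedule. If the spectrum of the Hessian occupies at most $k\ge2$ dyadic intervals at unknown locations, which is always the case in dimension $k$, then RMSprop, Adam, and MUON need
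\[
\exp\Bigl(\Theta_k\bigl((\log\chi)^{1-2^{1-k}}(\log\log\chi)^{2^{1-k}}\bigr)\Bigr)=\chi^{o(1)}
\]
steps per digit, asymptotically in the accuracy. The upper bound holds for the unmodified optimizers, on smooth strongly convex functions, from every initial value, and in the presence of small relative errors in the updates. The matching lower bound holds for every schedule that tolerates such errors. In every fixed dimension the three adaptive optimizers are therefore faster than optimally scheduled momentum by a factor $\chi^{1/2-o(1)}$ in the worst case. The Hessian need not be aligned with the coordinates or with the matrix structure of the parameters.
\end{abstract}

\tableofcontents

\section{Introduction}

Most neural networks are trained with one of a few variants of gradient descent (GD), such as momentum \cite{Polyak}, RMSprop \cite{RMSprop}, Adam \cite{Adam}, and MUON \cite{Jordan}. The learning rates are usually fixed in advance as a function of the total number of steps. A basic question is whether the nonlinear normalizations in the last three optimizers give a better dependence on the condition number $\chi$ than momentum alone.

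For nearly constant learning rates they do not. Beretti, Dereich, Do, and Jentzen \cite{BDDJ}, building on \cite{DJR}, proved that the sharp local rate is $\frac{\chi-1}{\chi+1}$ for GD and RMSprop and is Polyak's rate $\frac{\sqrt\chi-1}{\sqrt\chi+1}$ for momentum, Adam, and MUON. We study the same five optimizers with the best schedule in place of the best constant learning rate, and we find a different classification. GD and momentum cannot pass Polyak's rate. RMSprop, Adam, and MUON pass it by a factor $\chi^{1/2-o(1)}$ in every fixed dimension, and we determine the order of the $o(1)$ term.

\subsection{Definition: Terminal rate of convergence}

Throughout, $D\in\N=\{1,2,\dots\}$ is the dimension, $\|\cdot\|$ is the Euclidean (Frobenius) norm, and $|E|$ is the Lebesgue measure of a set $E\subseteq\R$. As in \cite{BDDJ}, an \emph{optimizer} is a sequence $\Phi=(\Phi_n)_{n\in\N}$ of functions $\Phi_n\colon(\R^D)^n\to\R^D$. The minimizer of an objective function $\cL$ is denoted by $\vartheta$.

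\begin{definition}[Objective functions]\label{def:class}
Let $r>0$, $\chi>1$, $k\in\N$. We write $\cF_{r,\chi,k}$ for the set of all strongly convex $\cL\in C^2(\R^D,\R)$ with Lipschitz continuous gradient such that the eigenvalues of $(\operatorname{Hess}\cL)(\vartheta)$ lie in $[r,r\chi]$ and are covered by at most $k$ of the intervals $[2^{j-1}r,2^jr]$, $j\in\N$.
\end{definition}

For $k=D$ the covering condition is void. The global strong convexity and Lipschitz constants are arbitrary.

\begin{definition}[Terminal rate of convergence]\label{def:rate}
Let $\Phi$ be an optimizer. For $\delta\ge0$, a \emph{$\delta$-trajectory} for $\cL$ with learning rates $\gamma_1,\dots,\gamma_T$ is a sequence $\Theta_0,\dots,\Theta_T\in\R^D$ such that for $1\le n\le T$
\begin{equation}\label{eq:traj}
\|\Theta_n-\Theta_{n-1}+\gamma_n\phi_n\|\le\delta\gamma_n\|\phi_n\|,\qquad\text{where}\quad
\phi_n=\Phi_n\bigl(\nabla\cL(\Theta_0),\dots,\nabla\cL(\Theta_{n-1})\bigr).
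\end{equation}
A \emph{schedule} is a family of positive numbers $\gamma^T_n$, $1\le n\le T$, $T\in\N$. A number $\rho\in(0,1)$ is \emph{$(\chi,k)$-attainable} if for every $r>0$ there is a schedule with the following property. For all $\cL\in\cF_{r,\chi,k}$ and $R>0$ there exist $\fC,\delta>0$ such that, for every $T\in\N$, every $\delta$-trajectory for $\cL$ with learning rates $\gamma_1^T,\dots,\gamma^T_T$ and $\|\Theta_0-\vartheta\|\le R$ satisfies
\begin{equation}\label{eq:rate}
\|\Theta_T-\vartheta\|\le\fC\rho^T .
\end{equation}
The \emph{optimal terminal rate} $\varrho_\Phi(\chi,k)$ is the infimum of the attainable numbers, and is $1$ if there are none.
\end{definition}

The schedule depends on $\Phi$, $r$, $\chi$, $k$, and the horizon $T$. It does not depend on $\cL$ or $\Theta_0$. The quantity $(1-\varrho_\Phi(\chi,k))^{-1}$ measures the asymptotic number of steps per digit of accuracy. The exact iteration is the case $\delta=0$ of \eqref{eq:traj}. The notion of rate in \cite[Definition~1.1]{BDDJ} asks for tolerance to small errors in the length of each update, and \eqref{eq:traj} also allows small errors in its direction.

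\subsection{Main result: Optimal terminal rates of RMSprop, Adam, and MUON}

\begin{theorem}\label{thm:main}
Let $k\in\N\setminus\{1\}$, $\alpha\in[0,1)$, and for $\chi>e$ let
\begin{equation}
\Xi_k(\chi)=(\log\chi)^{1-2^{1-k}}(\log\log\chi)^{2^{1-k}} .
\end{equation}
Then there exists $\chi_0$, depending only on $k$ and $\alpha$, such that for all $D\ge k$, $\chi\ge\chi_0$, $\beta\in(0,1)$, $\varepsilon>0$
\begin{enumerate}
\item the GD optimizer satisfies $1-\varrho_\Phi(\chi,k)\le 2/(\sqrt\chi+1)$,
\item the momentum optimizer, with any momentum parameter, satisfies $1-\varrho_\Phi(\chi,k)\le 2/(\sqrt\chi+1)$,
\item the $\beta$-$\varepsilon$-RMSprop optimizer satisfies
\begin{equation}\label{eq:main}
\exp\bigl(-400\,\Xi_k(\chi)\bigr)\le1-\varrho_\Phi(\chi,k)\le\exp\Bigl(-\frac{\Xi_k(\chi)}{6000\,k}\Bigr),
\end{equation}
\item the $\alpha$-$\beta$-$\varepsilon$-Adam optimizer satisfies \eqref{eq:main} if $\alpha^2<\beta$, and
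\item every $\alpha$-MUON optimizer with a positive Newton--Schulz map satisfies \eqref{eq:main}
\end{enumerate}
(cf.\ Definitions \ref{def:rate}, \ref{def:momentum}, \ref{def:adam}, and \ref{def:muon}).
\end{theorem}

Items (i) and (ii) are essentially classical and follow from Proposition~\ref{prop:linear}. Items (iii) and (iv) follow from Corollary~\ref{cor:sharp} and Lemma~\ref{lem:adam}, and item (v) follows from Corollary~\ref{cor:sharp} and Lemma~\ref{lem:muon}. Item (v) covers all block shapes and all three Newton--Schulz maps that are worked out in \cite{BDDJ} (Lemma~\ref{lem:practice}). If the optimizer is restarted periodically and $\varepsilon$ decays along with the learning rate, the fast rate holds for the whole sequence of iterates (Corollary~\ref{cor:anytime}).

The gain comes from the boundedness of the updates. Our schedule runs through a list of guesses for the spectrum, and a correct guess gives very fast convergence. Under a wrong guess a linear optimizer diverges exponentially, and later steps have to undo this. An optimizer with bounded updates stays in a bounded set and returns from it in $o(T)$ steps. The wrong guesses before the correct one therefore cost only their running time. Those after the correct one do amplify the error, so they must be shorter. If $e^{X_k}$ is the cost of the best arrangement of guesses, this trade-off leads to $X_{k+1}\asymp\sqrt{X_k\log\chi}$ with $X_1\asymp\log\log\chi$, and hence to $\Xi_k$. The lower bound shows that no other use of the learning rates or of the momentum parameter does better.

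Theorem~\ref{thm:main} has the following limits. It concerns deterministic gradients. It is asymptotic, first in $T$ and then in $\chi$, and \eqref{eq:main} improves on $\chi^{-1/2}$ only beyond a very large threshold that grows rapidly with $k$. The second inequality in \eqref{eq:main} uses the tolerance $\delta>0$, and we do not know whether it holds for schedules that work only in exact arithmetic. All other assertions hold with $\delta=0$ as well. Finally, the gain is not specific to orthogonalization: clipped GD has it too, and idealized MUON with the exact polar factor is not covered.

\subsection{Literature review}

The closest works are \cite{DJR,BDDJ}. We use their description of optimizers and their observation that RMSprop, Adam, and MUON are approximately linear near a minimizer. For MUON this observation also appears in \cite{JGM,LiTan}. The local results in these four articles concern constant or nearly constant learning rates, so they are consistent with Theorem~\ref{thm:main}.

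Young \cite{Young} showed that GD with Chebyshev learning rates reaches Polyak's rate on quadratic functions. See \cite{AGZ} for stable orderings of these rates and \cite{AP} for schedules on general strongly convex functions. Arjevani and Shamir \cite{AS} proved that the order $\sqrt\chi$ is optimal, in every dimension, for linear methods with predetermined coefficients. Proposition~\ref{prop:linear} adapts this polynomial argument to Definition~\ref{def:rate}. Methods that compute their coefficients from inner products, such as conjugate gradients, are not subject to this bound, and on quadratic functions in a fixed dimension they are faster than all five optimizers considered here.

If the locations of gaps in the spectrum are known, cyclic learning rates beat Polyak's rate; see Oymak \cite{Oymak}, Goujaud et al.\ \cite{Goujaud}, and Kelner et al.\ \cite{BSLS}. Each single guess in our schedule uses their idea of following a large step by many smaller ones. Kelner et al.\ also treat unknown locations by a reduction to the known case, which does not produce a single predetermined schedule, and they use potential theory for lower bounds. Our schedule for $k=1$ is the familiar geometric step decay (cf.\ \cite{GKKN}). It is also known that normalized methods tolerate oversized learning rates \cite{YLFH,HYLH}, and Chebyshev steps are combined with adaptive clipping for nonconvex problems in \cite{LZZ}. The new ingredients here are the nesting of the guesses in one schedule and the matching lower bound.

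Improved dependence on the condition number has been proved for Adam on diagonal and diagonally dominant Hessians \cite{DASD} and for simplified MUON on structured problems such as matrix factorization \cite{MHCC}. In those results the optimizer acts as a preconditioner that fits the problem. The class $\cF_{r,\chi,k}$ is invariant under all rotations, and we are not aware of an earlier result in which these optimizers pass the order $\sqrt\chi$ on such a class.

\subsection{Structure of this article}

Section~\ref{sec:linear} treats GD and momentum. Section~\ref{sec:sat} introduces saturating optimizers and proves both inequalities in \eqref{eq:main} for them. Section~\ref{sec:examples} shows that RMSprop, Adam, and MUON are saturating.

\section{Terminal convergence rates of the GD and the momentum optimizers}\label{sec:linear}

This section proves items (i) and (ii) in Theorem~\ref{thm:main}.

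\subsection{GD and momentum optimizers}

For $\alpha\in[0,1)$ and $g_1,g_2,\ldots\in\R^D$ we write throughout
\begin{equation}\label{eq:m}
m_0=0,\qquad m_n=\alpha m_{n-1}+(1-\alpha)g_n .
\end{equation}
Along a trajectory we always take $g_n=\nabla\cL(\Theta_{n-1})$.

\begin{definition}[GD and momentum]\label{def:momentum}
The \emph{$\alpha$-momentum optimizer} is given by $\Phi_n(g_1,\dots,g_n)=m_n$. The \emph{GD optimizer} is the case $\alpha=0$.
\end{definition}

\subsection{Lower bounds on terminal rates of GD and momentum}

\begin{prop}\label{prop:linear}
Let $\alpha\in[0,1)$, $\chi>1$, $k\in\N$, and let $\Phi$ be the $\alpha$-momentum optimizer. Then $\varrho_\Phi(\chi,k)\ge\frac{\sqrt\chi-1}{\sqrt\chi+1}$.
\end{prop}

\begin{proof}
Let $\rho$ be attainable and take the schedule for $r=1$. For $\cL(\theta)=\frac\lambda2\|\theta\|^2$ the exact iteration gives $\Theta_T=q_T(\lambda)\Theta_0$, where $q_T$ is a polynomial of degree at most $T$ with $q_T(0)=1$. The closed sets
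\[
E_C=\{\lambda\in[1,\chi]\colon|q_T(\lambda)|\le C\rho^T\text{ for all }T\}
\]
increase to $[1,\chi]$ as $C\to\infty$. Let $\mathsf T_T$ be the Chebyshev polynomial of degree $T$. Its extremal property and the Remez inequality \cite[Theorem~5.1.1]{BE} give, for large $C$,
\[
\mathsf T_T\Bigl(\frac{\chi+1}{\chi-1}\Bigr)^{-1}\le\max_{[1,\chi]}|q_T|\le\mathsf T_T\Bigl(\frac{2(\chi-1)}{|E_C|}-1\Bigr)\,C\rho^T .
\]
We use $\mathsf T_T(y)\le(y+\sqrt{y^2-1})^T$ for $y\ge1$, take $T$-th roots, and let first $T$ and then $C$ tend to infinity.
\end{proof}

For $D\ge k\ge3$ the same proof applies to Hessians with the eigenvalues $1,\lambda,\chi$. The separation in Theorem~\ref{thm:main} therefore persists if both extreme eigenvalues are known exactly.

\section{Optimal terminal convergence rates of saturating optimizers}\label{sec:sat}

In this section we prove \eqref{eq:main} for every optimizer whose update is bounded, is close to a multiple of the momentum when the gradients are small, and is positively correlated with the momentum. The upper bound on the rate is Theorem~\ref{thm:upper} and the lower bound is Theorem~\ref{thm:lower}.

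\subsection{Saturating optimizers}

\begin{definition}[Saturating optimizer]\label{def:sat}
Let $\alpha\in[0,1)$. An optimizer $\Phi$ is \emph{$\alpha$-saturating} if there exist $B\ge1$, $\kappa\in(\alpha,1)$, and positive numbers $b_n$ with a limit $b\in(0,\infty)$ such that for all $n\in\N$ and $g_1,\dots,g_n\in\R^D$ the quantities $\phi_n=\Phi_n(g_1,\dots,g_n)$ and $h_n=\sum_{i=1}^n\kappa^{n-i}\|g_i\|$ satisfy
\begin{equation}\label{eq:sat}
\text{\rm(S1)}\ \ \|\phi_n\|\le B,\qquad
\text{\rm(S2)}\ \ \|\phi_n-b_nm_n\|\le Bh_n\|m_n\|,\qquad
\text{\rm(S3)}\ \ \langle\phi_n,m_n\rangle\ge\frac{\|m_n\|^2}{B(1+h_n)} .
\end{equation}
\end{definition}

Note that $\|m_n\|\le h_n$. The simplest example is clipped GD, $\phi_n=g_n/\max\{1,\|g_n\|\}$, with $\alpha=0$.

\subsection{Upper bounds on terminal rates of saturating optimizers}

We begin with the combinatorial part of the construction. In the next definition, $p_j$ is the number of steps that are tuned to the $j$-th dyadic interval. The number $V_p(j)/8$ will bound the logarithmic growth of an eigendirection in that interval.

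\begin{definition}[Plan]\label{def:plan}
Let $J\in\N$. A \emph{phase} is a nonzero vector $p\in\N_0^J$. For $j\in\{1,\dots,J\}$ and nonempty $S\subseteq\{1,\dots,J\}$ let
\[
|p|=\sum_{i=1}^Jp_i,\qquad V_p(j)=-p_j+16\sum_{i<j}(j-i)p_i,\qquad V_p(S)=\max_{j\in S}V_p(j).
\]
A \emph{$k$-plan} is a sequence of phases $p^1,\dots,p^P$ such that for every nonempty $S$ with at most $k$ elements there is a \emph{starting index} $a\in\{1,\dots,P\}$ with
\begin{equation}\label{eq:plan}
\sum_{l=a}^{a'}V_{p^l}(S)\le-1\qquad\text{for all }a'\in\{a,\dots,P\}.
\end{equation}
Its \emph{cost} is $\sum_{l=1}^P|p^l|$.
\end{definition}

\begin{lemma}\label{lem:plan}
Let $J\ge17$, $k\in\N$, and $X_k=225J\,(J^{-1}\log J)^{2^{1-k}}$. Then there is a $k$-plan of cost at most $e^{X_k}$.
\end{lemma}

\begin{proof}
We use that $X_k\ge\log J$, that $X_{k+1}=15\sqrt{JX_k}$, that $-|p|\le V_p(j)\le16J|p|$, and that $16\sum_{i\ge1}i\,64^{-i}\le\frac12$.

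The unit vectors $e_1,\dots,e_J$, in this order, form a $1$-plan of cost $J$, with starting index $j$ for $S=\{j\}$. Now let $p^1,\dots,p^P$ be a $k$-plan of cost $\fn\le e^{X_k}$. If $X_k>J$, the single phase $(64^j)_{j\le J}$ is a $(k+1)$-plan of cost at most $e^{15J}\le e^{X_{k+1}}$. So assume $X_k\le J$ and put
\[
w=\lceil\sqrt{JX_k}\,\rceil,\qquad Q=\lceil J/w\rceil,\qquad\Omega=16J\fn+1 .
\]
For $1\le i\le Q$ let $\mathcal B_i=\{j\le J\colon(i-1)w<j\le iw\}$. For a phase $p$ define the phase $p[i]$ by
\[
p[i]_j=\begin{cases}p_j&\text{if }j\le(i-1)w,\\ J|p|\,64^{\,j-(i-1)w}&\text{if }j\in\mathcal B_i,\\ 0&\text{if }j>iw.\end{cases}
\]
For $j\in\mathcal B_i$, the indices below $\mathcal B_i$ contribute at most $16J|p|\le p[i]_j/4$ to $V_{p[i]}(j)$, and the smaller indices inside $\mathcal B_i$ contribute at most $p[i]_j/2$. Hence
\begin{equation}\label{eq:block}
V_{p[i]}(j)\le-|p|\quad\text{for }j\in\mathcal B_i,\qquad V_{p[i]}(j)=V_p(j)\quad\text{for }j\le(i-1)w .
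\end{equation}
The new plan consists of $Q$ consecutive groups. Group $i$ is $\Omega^{Q-i}p^1[i],\dots,\Omega^{Q-i}p^P[i]$.

Let $S$ be nonempty with at most $k+1$ elements, and let $\max S\in\mathcal B_i$. Put $S'=S\setminus\mathcal B_i$ if this set is nonempty, and $S'=\{1\}$ otherwise. Then $S'$ has at most $k$ elements, and \eqref{eq:block} gives $V_{p[i]}(S)\le V_p(S')$ for every phase $p$. We start in group $i$ at the starting index of $S'$. All partial sums that end in group $i$ are then at most $-\Omega^{Q-i}$. For $i'>i$ we have $V_{p[i']}(S)=V_p(S)\le16J|p|$. The later groups therefore add at most
\[
16J\fn\sum_{i'>i}\Omega^{Q-i'}=\Omega^{Q-i}-1
\]
to any partial sum. This proves \eqref{eq:plan}.

Since $|p[i]|\le2J\,64^w|p|$, the new cost is at most $4J\fn\,64^w\Omega^{Q-1}\le64^w\Omega^Q$. Since $\Omega\le J^2\fn\le e^{3X_k}$, its logarithm is at most
\[
2\sqrt{JX_k}\,\log64+3X_k\bigl(\sqrt{J/X_k}+1\bigr)\le15\sqrt{JX_k}=X_{k+1}.\qedhere
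\]
\end{proof}

The next lemma shows that a short stretch of small learning rates repairs the effect of all earlier steps, however many there were.

\begin{lemma}\label{lem:return}
Let $\Phi$ be $\alpha$-saturating and let $\mu,K,R,\bar\gamma>0$. Then there is $C\ge1$ with the following property. Let $\cL$ be $\mu$-strongly convex with $K$-Lipschitz gradient, let $0\le\delta\le1/C$, and let $\Theta$ be a $\delta$-trajectory with learning rates in $(0,\bar\gamma]$ and $\|\Theta_0-\vartheta\|\le R$. If $Z\in\N$, $3Z\le n\le T$, and $\gamma_i=\tau$ for $n-3Z<i\le n$, then
\[
\|\Theta_n-\vartheta\|^2+h_n^2\le C\bigl(\delta+\tau+\kappa^Z+e^{-\tau Z/C}\bigr).
\]
\end{lemma}

\begin{proof}
The positive constants $c,C$ below depend only on $\Phi,\mu,K,R,\bar\gamma$ and may change from line to line. Put
\[
f_i=\cL(\Theta_i)-\cL(\vartheta),\qquad g_0=0,\qquad d_i=\sum_{j=1}^i\kappa^{i-j}\|g_j-g_{j-1}\| .
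\]
By (S1), step $i$ has length at most $2B\gamma_i$. Hence
\begin{equation}\label{eq:d}
d_i\le\kappa^{i-1}KR+2BK\sum_{j=2}^i\kappa^{i-j}\gamma_{j-1}\le C .
\end{equation}
The identity $g_i-m_i=\alpha(g_i-g_{i-1})+\alpha(g_{i-1}-m_{i-1})$ gives $\|g_i-m_i\|\le d_i$. The bound $\|g_j\|\le\|g_i\|+\sum_{l=j+1}^i\|g_l-g_{l-1}\|$ gives $(1-\kappa)h_i\le\|g_i\|+d_i$. Together these show that $1+h_i\le C(1+\|m_i\|)$.

The function $\omega(x)=x^2/(1+x)$ on $[0,\infty)$ is increasing and $1$-Lipschitz, and $x\le1+\omega(x)$. By (S1) and (S3),
\[
\langle\phi_i,g_i\rangle\ge c\,\omega(\|m_i\|)-Bd_i\ge c\,\omega(\|g_i\|)-Cd_i .
\]
For sufficiently small $\delta$, the Lipschitz continuity of $\nabla\cL$ now yields
\begin{equation}\label{eq:descent}
\begin{split}
f_i&\le f_{i-1}-\gamma_i\langle\phi_i,g_i\rangle+\delta\gamma_iB\|g_i\|+2KB^2\gamma_i^2\\
&\le f_{i-1}-\gamma_i\bigl[c\,\omega(\|g_i\|)-C(d_i+\delta+\gamma_i)\bigr].
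\end{split}
\end{equation}
Recall that $2\mu f_{i-1}\le\|g_i\|^2\le2Kf_{i-1}$. By \eqref{eq:d} and \eqref{eq:descent} we always have $f_i\le f_{i-1}+C$, and $f_i\le f_{i-1}$ whenever $f_{i-1}$ exceeds a constant. Thus $f_i\le C$ for all $i$, and consequently $\omega(\|g_i\|)\ge cf_{i-1}$.

For $n-2Z<i\le n$ the first bound in \eqref{eq:d} gives $d_i\le C(\kappa^Z+\tau)$. For these $i$ we obtain, with some $c\le1/\bar\gamma$,
\[
f_i\le(1-c\tau)f_{i-1}+C\tau(\delta+\tau+\kappa^Z).
\]
Hence $f_i\le C(e^{-c\tau Z}+\delta+\tau+\kappa^Z)$ for $n-Z\le i\le n$. The claim follows from $\mu\|\Theta_n-\vartheta\|^2\le2f_n$ and $h_n\le C\kappa^Z+C\max_{n-Z<i\le n}\|g_i\|$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\Phi$ be $\alpha$-saturating, let $F\in\N$ satisfy $\alpha^F\le\frac14$, let $r>0$, $\chi>1$, $J\ge\log_2\chi$, and let $p^1,\dots,p^P\in\N_0^J$ be a $k$-plan of cost $\fn$. Then there is a bounded schedule which has the property in Definition~\ref{def:rate} for every
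\[
\rho>\exp\Bigl(-\frac1{16F\fn}\Bigr).
\]
Moreover, for given $\rho$, $\cL$, and $R$, the same constants $\fC,\delta$ work for all the functions $\cL_c(\theta)=c^{-2}\cL(\vartheta+c(\theta-\vartheta))$, $c\in(0,1]$.
\end{theorem}

\begin{proof}
\emph{Step 1: the schedule.} For a horizon $T$ put
\[
\tau=T^{-1/4},\qquad Z=\lceil T^{1/2}\rceil,\qquad N=\Bigl\lfloor\frac{T-3PZ}{F\fn}\Bigr\rfloor .
\]
If $N<1$, all learning rates equal $\tau$. Otherwise we use the following building blocks. A \emph{unit of type $j$} consists of $F-1$ steps with learning rate $\tau$, followed by one \emph{main step} with learning rate $2^{-j}/(br)$. A \emph{cycle} of a phase $p$ consists of $p_j$ units of type $j$ for $j=1,\dots,J$. \emph{Stage $l$} consists of a \emph{pause} of $3Z$ steps with learning rate $\tau$, followed by $N$ cycles of $p^l$. The schedule runs through the stages $1,\dots,P$, and the first pause is lengthened so that there are $T$ steps in total. All learning rates are at most $\bar\gamma=\max\{1,1/(br)\}$.

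\emph{Step 2: the linearized cycles.} Let $\cL\in\cF_{r,\chi,k}$, and let $H=(\operatorname{Hess}\cL)(\vartheta)$ have the eigenvalues $\lambda_1,\dots,\lambda_D$. Let $S\subseteq\{1,\dots,J\}$ index at most $k$ dyadic intervals that cover them. Using coordinates in an orthonormal eigenbasis, put
\[
|(x,m)|_*=\max_{i\le D}\max\Bigl\{|x^i|,\frac{|m^i|}{2\lambda_i}\Bigr\},\qquad
A_\eta(x,m)=(x-\eta m',m'),\quad m'=\alpha m+(1-\alpha)Hx .
\]
Let $\eta_n=b\gamma_n^T$ at main steps and $\eta_n=0$ at all other steps. In a coordinate with eigenvalue $\lambda$, the product of the maps $A_{\eta_n}$ over a unit of type $i$ is
\[
m^+=\alpha^Fm+(1-\alpha^F)\lambda x,\qquad x^+=x-\eta m^+,\qquad\eta=2^{-i}/r .
\]
Suppose that $|x|\le1$ and $|m|\le2\lambda$. Then $|m^+|/(2\lambda)\le\frac58$. If $\eta\lambda\le1$, then $|x^+|\le1-(1-3\alpha^F)\eta\lambda\le1-\eta\lambda/4$. If $\eta\lambda\ge1$, then $|x^+|\le3\eta\lambda$.

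For $\lambda\in[2^{j-1}r,2^jr]$ we have $\eta\lambda\in[2^{j-i-1},2^{j-i}]$. The norm of the unit in this coordinate is therefore at most $1$ if $i>j$, at most $\frac78\le e^{-1/8}$ if $i=j$, and at most $3\cdot2^{j-i}\le e^{2(j-i)}$ if $i<j$. Hence the product of the $A_{\eta_n}$ over a cycle of $p$ has operator norm at most $\exp(V_p(S)/8)$.

\emph{Step 3: the nonlinear steps.} Consider a $\delta$-trajectory with $\|\Theta_0-\vartheta\|\le R$, and put $x_n=\Theta_n-\vartheta$ and $z_n=(x_n,m_n)$. For $\xi\in(0,1]$ call step $n$ \emph{regular} if
\[
|z_n-A_{\eta_n}z_{n-1}|_*\le\xi|z_{n-1}|_* .
\]
Only finitely many maps $A_\eta$ occur, so a regular step multiplies $|z|_*$ by at most a constant $G\ge1$. A cycle has at most $F\fn$ steps. By Step 2 we can therefore fix $\xi$, independently of $T$, such that a cycle of $p^l$ consisting of regular steps multiplies $|z|_*$ by at most $e^{v_l}$, where
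\[
v_l=\frac{V_{p^l}(S)}8+\frac1{16P}.
\]

We claim that there is $\sigma\in(0,1]$ such that, for all small $\delta$ and large $T$,
\begin{equation}\label{eq:regular}
n>3Z,\quad|z_{n-1}|_*\le\sigma,\quad h_n\le\sigma\qquad\Longrightarrow\qquad\text{step $n$ is regular.}
\end{equation}
Indeed, $g_n=Hx_{n-1}+o(\|x_{n-1}\|)$ as $x_{n-1}\to0$. This controls the second component of $z_n$ and gives $\|m_n\|\le C|z_{n-1}|_*$. For the first component, \eqref{eq:traj} and (S2) give
\[
\|x_n-x_{n-1}+\eta_nm_n\|\le\bigl(|b_n\gamma_n^T-\eta_n|+C\sigma+C\delta\bigr)\|m_n\| ,
\]
and $\max_{n>3Z}|b_n\gamma^T_n-\eta_n|\to0$ as $T\to\infty$. This proves \eqref{eq:regular}.

\emph{Step 4: the final stretch.} Let $a$ be a starting index of $S$, and let $n_0$ be the last step of the pause of stage $a$. By Lemma~\ref{lem:return}, $|z_{n_0}|_*+h_{n_0}$ is as small as we wish if $\delta$ is small and $T$ is large. By \eqref{eq:plan} we have $\sum_{l=a}^{a'}v_l\le-\frac1{16}$ for all $a'\ge a$.

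Let $n\ge n_0$ and suppose that the steps $n_0+1,\dots,n$ are regular. If $n$ belongs to stage $a$, then $v_a<0$ gives $|z_n|_*\le G^{F\fn}|z_{n_0}|_*$. Suppose instead that $n$ belongs to a stage $l>a$ of which $i\le N$ cycles have been completed. The number $N(v_a+\dots+v_{l-1})+iv_l$ is affine in $i$, and it is at most $-N/16$ both for $i=0$ and for $i=N$. Hence
\[
|z_n|_*\le G^{3PZ+F\fn}e^{-N/16}|z_{n_0}|_* .
\]
Since $Z=o(N)$, for large $T$ we have $|z_n|_*\le G^{F\fn}|z_{n_0}|_*$ in both cases. The same bound holds at all times between $n_0$ and $n$. For $n<T$ it follows that
\[
h_{n+1}\le h_{n_0}+C\max_{n_0\le i\le n}\|x_i\|\le h_{n_0}+C|z_{n_0}|_* .
\]
If $\delta$ is small and $T$ is large, independently of $n$, then \eqref{eq:regular} shows that step $n+1$ is regular.

By induction all steps after $n_0$ are regular, and
\[
|z_T|_*\le G^{3PZ}e^{-N/16}|z_{n_0}|_*\le\exp\Bigl(-\frac T{16F\fn}+O(\sqrt T)\Bigr).
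\]
This gives \eqref{eq:rate} for large $T$. For the finitely many remaining $T$ we use $\|x_T\|\le R+2B\bar\gamma T$.

The proof used $\cL$ only through $H$, the constants $\mu$ and $K$ of Lemma~\ref{lem:return}, and an upper bound on the function $s\mapsto\sup_{0<\|x\|\le s}\|\nabla\cL(\vartheta+x)-Hx\|/\|x\|$. These data remain valid for $\cL_c$ with $c\le1$.
\end{proof}

For RMSprop, Adam, and MUON, dividing all gradients by $c$ has the same effect as multiplying $\varepsilon$ by $c$. The next result therefore describes restarts with geometrically decaying learning rates and $\varepsilon$.

\begin{cor}\label{cor:anytime}
In the setting of Theorem~\ref{thm:upper} let $\exp(-\frac1{16F\fn})<\rho<1$, $\cL\in\cF_{r,\chi,k}$, and $R>0$. Then the following holds for every sufficiently large $T$. If $\|\Theta_0-\vartheta\|\le R$ and if, for $i\in\N_0$, $1\le n\le T$, and $c_i=\rho^{iT}$,
\[
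\Theta_{iT+n}=\Theta_{iT+n-1}-c_i\gamma_n^T\,\Phi_n\bigl(c_i^{-1}\nabla\cL(\Theta_{iT}),\dots,c_i^{-1}\nabla\cL(\Theta_{iT+n-1})\bigr),
\]
then $\sup_{n\in\N}\rho^{-n}\|\Theta_n-\vartheta\|<\infty$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:upper} with a slightly smaller rate $\rho'$, and let $T$ be so large that $\fC(\rho')^T\le R\rho^T$. The points $\vartheta+c_i^{-1}(\Theta_{iT+n}-\vartheta)$, $0\le n\le T$, form an exact trajectory for $\cL_{c_i}$. Induction on $i$ gives $\|\Theta_{iT}-\vartheta\|\le Rc_i$. By (S1) we then have $\|\Theta_{iT+n}-\vartheta\|\le(R+B\bar\gamma T)c_i$ for $0\le n\le T$.
\end{proof}

\subsection{Lower bounds on terminal rates of saturating optimizers}

In this subsection we fix an $\alpha$-saturating optimizer, a number $\chi>1$, and an arbitrary schedule, and we take $r=1$. For a horizon $T$ put $\eta_n=b_n\gamma_n^T$. For $0\le s\le T$ and $\lambda\in\R$ consider the scalar recursion
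\begin{equation}\label{eq:scalar}
x_s=1,\quad m_s=0,\qquad m_n=\alpha m_{n-1}+(1-\alpha)\lambda x_{n-1},\qquad x_n=x_{n-1}-\eta_nm_n .
\end{equation}
It defines polynomials $q_{s,n}$ for $n\ge s$ and $\tilde q_{s,n}$ for $n>s$ by
\[
x_n=q_{s,n}(\lambda),\qquad m_n=(1-\alpha^{n-s})\lambda\,\tilde q_{s,n}(\lambda).
\]
All of them have the value $1$ at $0$ and degree at most $T$. We call a time $s\in\{1,\dots,T\}$ \emph{active} if $(1-\alpha)\eta_s\ge(1-\sqrt\alpha)^2/(2\chi)$.

The first lemma says that a fast schedule has a final stretch which contracts, even if the error is transferred to another eigendirection at some time during that stretch.

\begin{lemma}\label{lem:reduction}
Let $k\le D$, assume that the schedule has the property in Definition~\ref{def:rate} with rate $\rho$, and let $\lambda_1,\dots,\lambda_k\in[1,\chi]$. Then there is $C>0$ such that for every $T$ there exists $t\in\{0,\dots,T\}$ with
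\begin{equation}\label{eq:reduction}
|q_{t,T}(\lambda_k)|\le CT\rho^T\qquad\text{and}\qquad|\tilde q_{t,s}(\lambda_k)\,q_{s,T}(\lambda_j)|\le CT\rho^T
\end{equation}
for all active $s>t$ and all $j\le k$.
\end{lemma}

\begin{proof}
Let $H=\operatorname{diag}(\lambda_1,\dots,\lambda_k,\lambda_k,\dots,\lambda_k)$ and $\cL(x)=\frac12\langle x,Hx\rangle$. Take $\fC$ and $\delta\le1$ from Definition~\ref{def:rate} for $R=1$, and put $\delta'=\delta/3$. Call $x_0,\dots,x_T\in\R^D$ a \emph{linear path} if
\begin{equation}\label{eq:path}
\|x_n-x_{n-1}+\eta_nm_n\|\le\delta'\eta_n\|m_n\|\qquad(1\le n\le T),
\end{equation}
where $m_n$ is given by \eqref{eq:m} with $g_n=Hx_{n-1}$.

Choose $r_0\in(0,1]$ with $B\chi r_0/(1-\kappa)\le\delta'\inf_nb_n$. On a linear path with $\max_n\|x_n\|\le r_0$, condition (S2) gives $\|\phi_n-b_nm_n\|\le\delta'b_n\|m_n\|$. Hence
\[
\|x_n-x_{n-1}+\gamma_n^T\phi_n\|\le2\delta'\eta_n\|m_n\|\le\frac{2\delta'}{1-\delta'}\gamma_n^T\|\phi_n\|\le\delta\gamma^T_n\|\phi_n\| ,
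\]
so the path is a $\delta$-trajectory. Multiples of linear paths are linear paths. Every linear path therefore satisfies
\begin{equation}\label{eq:homog}
\|x_T\|\le\fC r_0^{-1}\rho^T\max_{n\le T}\|x_n\| .
\end{equation}

From now on we consider the compact set of linear paths with $\|x_0\|\le1$. Given $x_0,\dots,x_{n-1}$, the point $x_n$ may be chosen freely in a ball of radius $R_n$, where $R_0=1$ and $R_n=\delta'\eta_n\|m_n\|$. Let $R_*$ be the maximum of $R_n$ over all these paths and all $n$. Suppose that it is attained by the path $x^*$ at time $t$. Every step has length at most $(1+1/\delta')R_*$. Thus \eqref{eq:homog} gives, for all these paths,
\begin{equation}\label{eq:allpaths}
\|x_T\|\le CT\rho^TR_* ,
\end{equation}
with $C$ independent of $T$.

We form two paths which agree with $x^*$ before time $t$, deviate from the center of the ball by $\pm R_*e_k$ at time $t$, and choose the center at all later times. Here $e_k$ is the $k$-th unit vector. Half of their difference is $R_*e_k$ times the solution of \eqref{eq:scalar} started at $t$ with $\lambda=\lambda_k$. Hence \eqref{eq:allpaths} gives the first inequality in \eqref{eq:reduction}.

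Let $s>t$ be active. One of the two paths has $\|m_s\|\ge(1-\alpha)R_*|\tilde q_{t,s}(\lambda_k)|$, and on this path
\[
R_s\ge\frac{\delta'(1-\sqrt\alpha)^2}{2\chi}\,R_*|\tilde q_{t,s}(\lambda_k)| .
\]
We branch this path in the same way at time $s$, by $\pm R_se_j$. Then \eqref{eq:allpaths} gives $R_s|q_{s,T}(\lambda_j)|\le CT\rho^TR_*$, and the second inequality follows.
\end{proof}

For a polynomial $q$ with only positive real zeros, let $\nu[q]$ be the counting measure of the logarithms of its zeros, with multiplicity. We write
\[
\nu_s=\nu[q_{s,T}],\qquad N_s(u)=\nu_s((-\infty,u]).
\]
For $\alpha=0$ the zeros of $q_{s,T}$ are $1/\eta_{s+1},\dots,1/\eta_T$, so these measures decrease in $s$. With momentum this remains true up to bounded errors.

\begin{lemma}\label{lem:zeros}
All zeros of the polynomials $q_{s,n}$ and $\tilde q_{s,n}$ are real and positive. Moreover,
\begin{enumerate}
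\item $N_s(u)\le N_t(u)+1$ for all $t\le s$ and $u\in\R$,
\item $\nu[q](I)\le\nu_{t'}(I)+6$ for all $t'\le t$, all intervals $I$, and all $q\in\{q_{t,T}\}\cup\{\tilde q_{t,s}\colon s>t\}$, and
\item if $u\le\log\chi$ and $N_t(u)>0$, then there is an active $s>t$ with $N_s(u)\ge N_t(u)-3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a_i=((1-\alpha)\eta_i)^{-1}$. On the space with orthonormal basis $e_{s+1},\dots,e_n$ define
\[
M_{s,n}=\sum_{i=s+1}^na_iv_iv_i^\top,\qquad v_i=e_i+\sqrt\alpha\,e_{i+1}\ \ (i<n),\qquad v_n=e_n .
\]
The matrix with columns $v_i$ is the identity plus $\sqrt\alpha$ times a shift. Hence
\begin{equation}\label{eq:Mlower}
\text{all eigenvalues of $M_{s,n}$ are at least }(1-\sqrt\alpha)^2\min_{s<i\le n}a_i .
\end{equation}
Eliminating $m$ from \eqref{eq:scalar} shows that $\Delta_n=a_{s+1}\cdots a_nx_n$ satisfies $\Delta_s=1$, $\Delta_{s+1}=a_{s+1}-\lambda$, and
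\[
\Delta_n=(a_n+\alpha a_{n-1}-\lambda)\Delta_{n-1}-\alpha a_{n-1}^2\Delta_{n-2}\qquad(n\ge s+2).
\]
This is the recursion for the determinant of the tridiagonal matrix $M_{s,n}-\lambda$. Thus the zeros of $q_{s,n}$ are the eigenvalues of $M_{s,n}$. Furthermore,
\[
\det(M_{s,n}-a_ne_ne_n^\top-\lambda)=\Delta_n-a_n\Delta_{n-1}=-a_{s+1}\cdots a_n\eta_nm_n .
\]
The matrix $M_{s,n}-a_ne_ne_n^\top$ is positive semidefinite, and the zeros of $\tilde q_{s,n}$ are its nonzero eigenvalues.

By Weyl's interlacing theorem, adding a positive semidefinite matrix of rank one lowers the number of eigenvalues in any left half-line by $0$ or $1$. For $s<t<n$, both $M_{s,n}$ and $M_{s,t}\oplus M_{t,n}$ arise in this way from $\sum_{i\ne t}a_iv_iv_i^\top$. Splitting $M_{s,n}$ at $t$ therefore changes the number of eigenvalues in a half-line by at most $1$, and the number in an interval by at most $2$. One splitting proves (i). At most two splittings and one change of rank one prove (ii).

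By \eqref{eq:Mlower}, a stretch of inactive times has no eigenvalue in $(0,\chi]$. In (iii) there is therefore an active time after $t$. Let $s$ be the first one, and split $M_{t,T}$ at $s-1$ and at $s$. The three blocks, of which the outer two may be empty, have $0$, at most $1$, and $N_s(u)$ eigenvalues in $(0,e^u]$. This proves (iii).
\end{proof}

Let $\psi(w)=-\log(1-e^{-|w|})=\int_{|w|}^\infty\frac{dx}{e^x-1}$. We will use the elementary bounds
\begin{equation}\label{eq:psi}
\log|1-e^w|\ge-\psi(w),\qquad\int_\R\psi=\frac{\pi^2}3\le4,\qquad\psi(w)\le\log\Bigl(1+\frac1{|w|}\Bigr),
\end{equation}
and $\psi(w)\le2e^{-|w|}$ for $|w|\ge1$.

Small zeros make a polynomial large at larger arguments. The next lemma shows that preventing this on a set of logarithmic measure $\theta$ multiplies the number of zeros by a factor exponential in $\theta$.

\begin{lemma}\label{lem:potential}
Let $q$ be a polynomial of degree at most $T$ with $q(0)=1$ and only positive real zeros, and put $N(u)=\nu[q]((-\infty,u])$. Let $c\in\R$, $\ell\ge4$, $\theta>0$, $y\ge2Te^{-\ell}$ satisfy $y\le N(c)\le N(c+3\ell)\le ye^\theta$. Then
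\[
\bigl|\{u\in[c+\ell,c+2\ell]\colon\log|q(e^u)|<(\ell-3)y\}\bigr|\le24\,\theta .
\]
\end{lemma}

\begin{proof}
Let $\bar N$ agree with $N$ on $[c,c+3\ell]$, and extend it by the constants $N(c)$ and $N(c+3\ell)$. The Stieltjes measure $\mathfrak m$ of $\log\bar N$ has mass at most $\theta$. The Hardy--Littlewood inequality states that the maximal function of $\mathfrak m$ exceeds $\frac18$ on a set of measure at most $3\cdot8\,\mathfrak m(\R)\le24\theta$. It therefore suffices to consider $u\in[c+\ell,c+2\ell]$ with $\mathfrak m([u-x,u+x])\le x/4$ for all $x>0$. For such $u$ we have
\[
\bar N(u+x)-\bar N(u-x)\le(e^{x/4}-1)N(u)\qquad\text{and}\qquad N(u-2)\ge e^{-1/2}N(u).
\]
Since $\sum_{n\ge1}\frac1{n(4n-1)}\le\frac{\pi^2}{18}<e^{-1/2}$, Fubini's theorem gives
\begin{equation}\label{eq:local}
\int_{(c,c+3\ell]}\psi(u-v)\,\nu[q](dv)\le N(u)\int_0^\infty\frac{e^{x/4}-1}{e^x-1}\,dx=N(u)\sum_{n\ge1}\frac1{n(4n-1)}\le N(u-2).
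\end{equation}
Now $\log|q(e^u)|=\int\log|1-e^{u-v}|\,\nu[q](dv)$. The integrand is at least $\ell-1$ for $v\le c$, at least $1$ for $c<v\le u-2$, at least $-\psi(u-v)$ for $u-2<v\le c+3\ell$, and at least $-2e^{-\ell}$ for $v>c+3\ell$. With \eqref{eq:local} we obtain
\[
\log|q(e^u)|\ge(\ell-1)N(c)+\bigl(N(u-2)-N(c)\bigr)-N(u-2)-2Te^{-\ell}\ge(\ell-3)y .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $\ell_0$ such that for all $2\le k\le D$, all $\chi$ with $\log\chi\ge3k\ell_0$, all $\alpha\in[0,1)$, and every $\alpha$-saturating optimizer $\Phi$ we have
\[
1-\varrho_\Phi(\chi,k)\le\exp\Bigl(-\frac{\Xi_k(\chi)}{6000\,k}\Bigr).
\]
\end{theorem}

\begin{proof}
We bound the volume of the set of spectra for which \eqref{eq:reduction} can hold.

\emph{Step 1: parameters.} Put
\[
\ell=\frac{\log\chi}{3k},\qquad\zeta=\Bigl(\frac{500\log\ell}\ell\Bigr)^{2^{1-k}},\qquad\theta_j=\frac{\ell\,\zeta^{2^j}}{1000}\quad(0\le j\le k-1),\qquad W=\frac{\theta_0}2 .
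\]
For large $\ell$ we have $\theta_0\ge\dots\ge\theta_{k-1}=\frac12\log\ell\ge1$ and $\sqrt{\ell\log\ell/2000}\le\theta_0\le\ell/1000$. We can therefore choose $\ell_0$ such that for $\ell\ge\ell_0$ we also have
\begin{equation}\label{eq:params}
W+\log\ell\le\theta_0,\qquad40(W+2)\le\ell/4,\qquad40e^{-\ell}\le e^{-\theta_0},\qquad\ell-4>\sqrt\ell .
\end{equation}
Since $x^{-1}\log x$ decreases on $[e,\infty)$, we have $W\ge\Xi_k(\chi)/(6000k)$. It thus suffices to show that $\rho=\exp(-e^{-W})$ is not attainable. Suppose that it is, and fix the corresponding schedule for $r=1$. Put
\[
c_j=3(k-j)\ell\quad(0\le j\le k),\qquad I_j=[c_j+\ell,c_j+2\ell]\quad(1\le j\le k),\qquad\mathcal Q=I_1\times\dots\times I_k .
\]
A point $u\in\mathcal Q$ represents the eigenvalues $\lambda_j=e^{u_j}\in[1,\chi]$, of which $\lambda_k$ is the smallest. For a horizon $T$ put $A=Te^{-W}$, so that $\rho^T=e^{-A}$.

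\emph{Step 2: three exceptional sets.} For each $T$ we define sets $E_1,E_2,E_3\subseteq\mathcal Q$ in terms of the learning rates. Their volumes are measured relative to that of $\mathcal Q$.

Let $E_1$ consist of all $u$ for which $u_k$ is within $T^{-4}$ of the logarithm of a zero of some $q_{s,n}$ or $\tilde q_{s,n}$. There are $O(T^3)$ such zeros, so $E_1$ has volume $O(1/T)$.

Let $Y=\{Ae^n\colon n=0,1,\dots,\lceil W\rceil\}$. For $y\in Y$ let $t(y)$ be the smallest $t$ with $N_t(c_{k-1})\le y$, which exists because $N_T=0$. Let $E_2$ consist of all $u$ such that
\[
\int_{(-\infty,c_{k-1}]}\psi(u_k-v)\,\nu_{t(y)}(dv)>\frac y{10}\qquad\text{for some }y\in Y .
\]
By \eqref{eq:psi} and Markov's inequality, each $y$ excludes a set of values of $u_k$ of measure at most $40$. By \eqref{eq:params}, $E_2$ has volume at most $\frac14$.

For $1\le j\le k-1$ and $y\ge Te^{-\theta_0}$ let $s(j,y)$ be the largest active time $s$ with $N_s(c_j)\ge y$. If this time exists and $N_{s(j,y)}(c_{j-1})\le ye^{2\theta_{j-1}}$, put
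\[
S(j,y)=\{v\in I_j\colon\log|q_{s(j,y),T}(e^v)|<(\ell-3)y\} .
\]
Otherwise put $S(j,y)=\emptyset$. Lemma~\ref{lem:potential} gives $|S(j,y)|\le48\theta_{j-1}$. For $1\le i\le k-1$ let
\[
Y_i=\{Te^{-n\theta_i/2}\colon n\in\N_0,\ n\le2\theta_0/\theta_i\}.
\]
Let $E_3$ consist of all $u$ for which there are $i\in\{1,\dots,k-1\}$ and $y\in Y_i$ such that $u_j\in S(j,y)$ for all $j\le i$. The volume of $E_3$ is at most
\begin{equation}\label{eq:volume}
\sum_{i=1}^{k-1}\frac{3\theta_0}{\theta_i}\prod_{j=0}^{i-1}\frac{48\theta_j}\ell=3\sum_{i=1}^{k-1}\zeta^{1-2^i}\Bigl(\frac{48}{1000}\Bigr)^i\zeta^{2^i-1}\le\frac14 .
\end{equation}

For large $T$ the union $E_1\cup E_2\cup E_3$ thus has volume at most $\frac34$. By Fatou's lemma some $u\in\mathcal Q$ lies outside this union for infinitely many $T$. We fix this $u$ and apply Lemma~\ref{lem:reduction} to $\lambda_j=e^{u_j}$. We then fix a sufficiently large one of these horizons $T$, so that in particular $CT\rho^T\le e^{-A/2}$, and we let $t$ be the time in \eqref{eq:reduction}. We will show that $u\in E_3$, which is a contradiction.

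\emph{Step 3: the smallest eigenvalue.} Put $M=N_t(c_{k-1})$. Let $y\in Y$ satisfy $y\ge M$, so that $t\ge t(y)$. Let $q$ be $q_{t,T}$ or one of the polynomials $\tilde q_{t,s}$. Since $u\notin E_1$, the function $\psi(u_k-\cdot)$ is at most $\log(1+T^4)$ on the support of $\nu[q]$. Its superlevel sets are intervals, so we may integrate Lemma~\ref{lem:zeros}(ii) over the levels between $0$ and $\log(1+T^4)$. Using $u\notin E_2$, \eqref{eq:params}, and $y\ge A$, we get for large $T$
\begin{equation}\label{eq:slow}
\begin{split}
-\log|q(\lambda_k)|&\le\int\psi(u_k-v)\,\nu_{t(y)}(dv)+6\log(1+T^4)\\
&\le\frac y{10}+2Te^{-\ell}+6\log(1+T^4)\le\frac y5 .
\end{split}
\end{equation}
If $M\le A$, then \eqref{eq:slow} with $y=A$ and $q=q_{t,T}$ contradicts the first inequality in \eqref{eq:reduction}. Hence $A<M\le T$, and there is $y\in Y$ with $M\le y<eM$. The second inequality in \eqref{eq:reduction} and \eqref{eq:slow} now give
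\begin{equation}\label{eq:harm}
\log|q_{s,T}(\lambda_j)|\le M\qquad\text{for all active }s>t\text{ and all }j\le k .
\end{equation}

\emph{Step 4: the other eigenvalues.} Put $y_*=M/(\ell-4)$. By \eqref{eq:params} we have $Te^{-\theta_0}\le y_*\le T$. Consider the inequality
\[
N_t(c_i)>y_*e^{\theta_i}.
\]
It fails for $i=0$ because $N_t\le T$. It holds for $i=k-1$ because $\ell-4>\sqrt\ell$. Let $i\in\{1,\dots,k-1\}$ be the first index for which it holds, and choose $y\in Y_i$ with $y_*\le y<y_*e^{\theta_i/2}$.

Let $1\le j\le i$. For large $T$ we have $N_t(c_j)\ge N_t(c_i)>ye^{\theta_i/2}\ge y+3$. By Lemma~\ref{lem:zeros}(iii), the time $s=s(j,y)$ exists and satisfies $s>t$. Lemma~\ref{lem:zeros}(i) and the minimality of $i$ give
\[
N_s(c_{j-1})\le N_t(c_{j-1})+1\le ye^{\theta_{j-1}}+1\le ye^{2\theta_{j-1}} .
\]
Moreover, \eqref{eq:harm} gives $\log|q_{s,T}(\lambda_j)|\le M<(\ell-3)y$. Thus $u_j\in S(j,y)$ for all $j\le i$, and so $u\in E_3$.
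\end{proof}

\subsection{Sharp terminal rates of saturating optimizers}

\begin{cor}\label{cor:sharp}
Let $k\ge2$ and $\alpha\in[0,1)$. Then there exists $\chi_0$ such that \eqref{eq:main} holds for all $\chi\ge\chi_0$, all $D\ge k$, and every $\alpha$-saturating optimizer on $\R^D$.
\end{cor}

\begin{proof}
The second inequality is Theorem~\ref{thm:lower}. For the first, let $J=\lceil\log_2\chi\rceil$ and choose $F\in\N$ with $\alpha^F\le\frac14$. For large $\chi$ we have $17\le J\le\frac32\log\chi$ and $\log J\le\frac32\log\log\chi$. Lemma~\ref{lem:plan} then provides a $k$-plan with $\log\fn\le338\,\Xi_k(\chi)$. Theorem~\ref{thm:upper} gives $1-\varrho_\Phi(\chi,k)\ge(32F\fn)^{-1}$, and $32F\le e^{\Xi_k(\chi)}$ for large $\chi$.
\end{proof}

\section{Optimal terminal convergence rates of the RMSprop, the Adam, and the MUON optimizers}\label{sec:examples}

It remains to verify \eqref{eq:sat} for the three adaptive optimizers. Together with Corollary~\ref{cor:sharp}, this proves items (iii)--(v) in Theorem~\ref{thm:main}.

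\subsection{RMSprop and Adam optimizers}

\begin{definition}[RMSprop and Adam]\label{def:adam}
Let $\alpha\in[0,1)$, $\beta\in(0,1)$, $\varepsilon>0$. For each coordinate $j$ let $v_n^j=(1-\beta)\sum_{i=1}^n\beta^{n-i}|g_i^j|^2$ and
\[
\Phi_n^j(g_1,\dots,g_n)=\frac{m_n^j}{(1-\alpha^n)\bigl(\varepsilon+(\hat v_n^j)^{1/2}\bigr)} .
\]
The \emph{$\alpha$-$\beta$-$\varepsilon$-Adam optimizer} is the case $\hat v_n^j=v_n^j/(1-\beta^n)$. The \emph{$\beta$-$\varepsilon$-RMSprop optimizer} is the case $\alpha=0$ and $\hat v^j_n=v^j_n$.
\end{definition}

\begin{lemma}\label{lem:adam}
RMSprop is $0$-saturating. If $\alpha^2<\beta$, then Adam is $\alpha$-saturating.
\end{lemma}

\begin{proof}
Take $\kappa=\sqrt\beta$ and $b_n=(\varepsilon(1-\alpha^n))^{-1}$. In both cases $v_n^j\le\hat v_n^j\le h_n^2$. By the Cauchy--Schwarz inequality,
\[
\frac{|m_n^j|}{1-\alpha^n}\le\sum_{i=1}^n\alpha^{n-i}|g_i^j|\le\Bigl(\frac{v_n^j}{(1-\beta)(1-\alpha^2/\beta)}\Bigr)^{1/2},
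\]
which gives (S1). The bound $|\phi_n^j-b_nm_n^j|\le\varepsilon^{-1}b_nh_n|m_n^j|$ gives (S2). The bound $\phi_n^jm_n^j\ge|m_n^j|^2/(\varepsilon+h_n)$ gives (S3).
\end{proof}

\subsection{Newton--Schulz maps and MUON optimizer}

An odd polynomial $\pi(x)=\sum_ia_ix^{2i+1}$ acts on matrices by $\pi(Y)=\sum_ia_i(YY^\top)^iY$. This keeps the singular vectors of $Y$ and applies $\pi$ to its singular values. Apart from the notation and the notion of positivity, the next definition is that of \cite[Subsection~2.2]{BDDJ}.

\begin{definition}[MUON]\label{def:muon}
Let $\varsigma,\varepsilon>0$, and let $\pi$ be a finite composition of odd real polynomials with positive derivatives at $0$. The associated \emph{Newton--Schulz map} is
\[
\NS(M)=\pi\Bigl(\frac M{\varsigma\|M\|+\varepsilon}\Bigr).
\]
It is \emph{positive} if $\pi(x)>0$ for all $x\in(0,1/\varsigma]$. We identify $\R^D$ with a finite product of matrix spaces. For $\alpha\in[0,1)$, the \emph{$\alpha$-MUON optimizer} computes $\Phi_n(g_1,\dots,g_n)$ by applying $\NS$ to each block of $m_n$.
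\end{definition}

\begin{lemma}\label{lem:muon}
Every $\alpha$-MUON optimizer with a positive Newton--Schulz map is $\alpha$-saturating.
\end{lemma}

\begin{proof}
There are $c,C>0$ such that $cx\le\pi(x)\le Cx$ and $|\pi(x)-\pi'(0)x|\le Cx^2$ on $[0,1/\varsigma]$. The matrix $Y=M/(\varsigma\|M\|+\varepsilon)$ satisfies $\|Y\|\le\min\{1/\varsigma,\|M\|/\varepsilon\}$ and $\|Y-M/\varepsilon\|\le\varsigma\|M\|^2/\varepsilon^2$. Put $b=\pi'(0)/\varepsilon$. A singular value decomposition of $M$ gives
\[
\|\NS(M)\|\le\frac C\varsigma,\qquad\|\NS(M)-bM\|\le\frac{C+\varsigma\pi'(0)}{\varepsilon^2}\|M\|^2,\qquad\langle\NS(M),M\rangle\ge\frac{c\|M\|^2}{\varsigma\|M\|+\varepsilon}.
\]
For any $\kappa\in(\alpha,1)$, each block $M$ of $m_n$ satisfies $\|M\|\le h_n$. Summing over the blocks proves \eqref{eq:sat} with $b_n=b$.
\end{proof}

\subsection{Newton--Schulz maps used in practice}

\begin{lemma}\label{lem:practice}
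For every $\varepsilon>0$ the following Newton--Schulz maps are positive:
\begin{enumerate}
\item any number of classical steps $x\mapsto\frac32x-\frac12x^3$, with $\varsigma=1$,
\item any number of steps $x\mapsto3.4445x-4.7750x^3+2.0315x^5$ from \cite{Jordan}, and
\item the five Polar Express steps \cite{PE} with the coefficients listed in \cite[Subsection~2.6]{BDDJ}.
\end{enumerate}
\end{lemma}

\begin{proof}
The polynomial in (i) maps $(0,1]$ into itself. A polynomial $ax+bx^3+cx^5$ with $a>0$ and $b^2<4ac$ maps $(0,\infty)$ into itself. In (ii) we have $b^2<23<27<4ac$. In (iii) the five pairs $(b^2,4ac)$, rounded to the digits shown, are $(505.5,\,518.1)$, $(7.89,\,8.09)$, $(7.69,\,7.88)$, $(5.61,\,6.10)$, and $(2.92,\,3.97)$.
\end{proof}

\end{document}
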